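# An Exact Formula for the Optimal Tracking Error of Gradient Based Online Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the minimizer of a drifting quadratic cost can be followed with one gradient per step. For high dimensional least squares problems with a Gaussian design, and a drift with an arbitrary spectral density $\Phi$, we show that the least mean square error attainable by any first order algorithm is exactly

$$(\rho^{-2}-1)\min\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi\,d\omega}{e^{2\phi}-1}\;:\;\phi\ge0,\ \ \frac1{2\pi}\int_{-\pi}^{\pi}\phi\,d\omega\le\log\frac1\rho\right\},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

where $\kappa$ is the condition number. The lower bound covers nonlinear, time-varying and randomized algorithms, and explicit linear time-invariant algorithms approach it. As $\kappa\to1$, the formula becomes the Kolmogorov–Szegő formula of prediction theory. We also find the exact minimax error, and an optimal algorithm, for drifts with bounded $n$th differences. When the Hessian is chosen adversarially as well, we determine the minimax gradient norm up to a factor $1+O(1/n)$.

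## I. INTRODUCTION

An online optimization algorithm has to follow the minimizer of a cost function that changes between gradient evaluations. When the minimizer obeys a known linear recursion, an internal model drives the error to zero [2]. Wu, Petersen and Shames [1] found the price of this exactness. For quadratic costs and a polynomial drift of degree $n-1$, the best convergence rate of a linear time-invariant algorithm is $\rho^{1/n}$, where $\rho$ is the heavy ball rate. Their proof uses the link between optimization and gain margins [3]–[5]. Van Scoy and Bianchin obtained related bounds and designs for other signal models [6], [7].

Most trajectories obey no finite recursion. The example in [1], for instance, has to replace $\tanh t$ by a Taylor polynomial. For such trajectories an error persists, and the basic question is how small it can be made. Madden, Becker and Dall'Anese [8] proved upper and lower bounds for drifts of bounded speed. Casti and Zampieri [9] modeled the minimizer as a stochastic process and posed the problem of minimizing the mean square error over linear time-invariant algorithms. They gave Kalman and $\mathcal H_\infty$ designs, without determining the optimum. When $\kappa=1$, a gradient reveals the current minimizer, and the answer is the Kolmogorov–Szegő formula [10].

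We extend that formula to every condition number, with the optimum taken over all first order algorithms. The exact result concerns Hessians with a Marchenko–Pastur spectrum. This is the standard average-case model, for which optimal methods are known when the problem is static [11]–[13]. The key step is an identity that every algorithm satisfies, in the manner of Bode's sensitivity integral (Lemma III.2). It has the following consequences in this model.

- For drifts with bounded $n$th differences, an explicit algorithm with $n$ integrators is exactly minimax. For $n=1$ it is Polyak's heavy ball method. For large $n$, its root mean square error improves on that of the algorithm in [1] by a factor of at least about $(\pi/2)^n$, with the same memory.
- For a random walk, the optimal mean square error is asymptotic to $(\log\kappa)^2/(4\pi^2)$. Gradient descent and Polyak's method both have error at least $\sqrt\kappa/4$.
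- The rate bound of [1] holds for all first order algorithms.

For worst-case Hessians, the identity gives two-sided bounds on the gradient norm whose ratio tends to one for drifts of high order or narrow bandwidth.

Section II sets up the problem and collects preliminary facts. Section III states and proves the main results. Section IV works out examples, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARY RESULTS

### A. Problem formulation

The cost functions are

$$f(x,t)=\tfrac12\,(x-x^*(t))^T\Delta\,(x-x^*(t)),\qquad x\in\mathbb R^p,\quad t=0,1,\dots,\tag{1}$$

where the positive definite matrix $\Delta$ and the drift $x^*$ are unknown. At time $t$ an algorithm selects $x(t)$, incurs the error $e(t)=x(t)-x^*(t)$, and receives $g(t)=\Delta e(t)$. As in [1] and [9], the error is measured at the point where the gradient is evaluated.

**Definition 1.** A *first order algorithm* $\mathcal A$ selects $x(t)$ as a measurable function of a random seed and of $g(s)$ and $f(x(s),s)$ for $s<t$. It may depend on the dimension $p$, the horizon $N$, and the problem class or distribution.

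The seed, the Hessian and the drift are independent. We fix $L>m>0$ and set

$$\kappa=\frac Lm,\quad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad R=\log\frac1\rho,\quad c=\rho^{-2}-1,\quad \gamma=\frac{4mL}{L-m}.\tag{2}$$

All sequences vanish for $t<0$, and $q$ is the delay operator. We write $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^\pi h(\omega)\,d\omega$. For a filter $V(q)$, the symbol $|V|$ means $|V(e^{i\omega})|$. For an integer $n\ge0$, let $u(\omega)=|1-e^{i\omega}|^{2n}$.

**Definition 2.** A *spectrum of order $n$* is an even measurable function $\Phi\ge0$ with $0<\langle u\Phi\rangle<\infty$. A drift *has spectrum $\Phi$* if $y=(1-q)^nx^*$ satisfies

$$\mathbb E\,y(s)^Ty(t)=\langle u\Phi\,e^{i(t-s)\omega}\rangle,\qquad s,t\ge0.$$

The *Gaussian drift* with spectrum $\Phi$ is the one whose $p$ coordinates are independent, identically distributed, centered Gaussian processes.

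Stationary drifts have order $0$. A random walk has order $1$, with $\Phi=1/u$.

**Definition 3.** Let $\eta$ be a probability measure on $[m,L]$ with infinite support. An *$\eta$-ensemble* is a sequence of random positive definite $p\times p$ matrices $\Delta$, each invariant in law under orthogonal conjugation, such that $p^{-1}\operatorname{tr}\Delta^k\to\int\lambda^k d\eta$ in $L^1$ for every $k\ge0$.

Performance is measured by

$$J_{N,p}=\frac1N\sum_{t=0}^{N-1}\mathbb E\|e(t)\|^2 .\tag{3}$$

As in [13], the dimension tends to infinity first, so that an algorithm has no time to reconstruct $\Delta$. We write $\underline{\operatorname{Lim}}=\liminf_N\liminf_p$ and $\overline{\operatorname{Lim}}=\limsup_N\limsup_p$, and $\operatorname{Lim}$ when the two agree.

### B. The heavy ball rate and the Marchenko–Pastur law

The Marchenko–Pastur law on $[m,L]$ is

$$d\mu(\lambda)=\frac{2\sqrt{(\lambda-m)(L-\lambda)}}{\pi(\sqrt L-\sqrt m)^2\,\lambda}\,d\lambda.\tag{4}$$

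Let $Z$ be a $d\times p$ standard Gaussian matrix with $p/d\to\rho^2$. Then the least squares Hessians $\Delta=Z^TZ/d$ form a $\mu$-ensemble with $m=(1-\rho)^2$ and $L=(1+\rho)^2$; see [14].

We parametrize $[m,L]$ by

$$\gamma/\lambda=\rho+\rho^{-1}-2\cos\theta,\qquad 0\le\theta\le\pi,\tag{5}$$

and let $\nu$ be the law of $\lambda$ when $\theta$ has density $\frac2\pi\sin^2\theta$. The Chebyshev polynomials $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$ are orthonormal for this density and bounded by $k+1$. They satisfy

$$\frac1{b+b^{-1}-2\cos\theta}=\sum_{k\ge0}U_k(\cos\theta)\,b^{k+1},\qquad 0<|b|<1.\tag{6}$$

By (5), $\nu$ has density proportional to $\lambda^{-3}\sqrt{(\lambda-m)(L-\lambda)}$. By (6) with $b=\rho$, we have $\int(\lambda/\gamma)^2d\nu=1/c$. Hence

$$d\mu=c\,(\lambda/\gamma)^2\,d\nu.\tag{7}$$

### C. Preliminary results

Define the decreasing convex functions

$$F_0(\phi)=\frac1{e^{2\phi}-1},\qquad F_1(\phi)=\frac1{(e^{\phi/2}-e^{-\phi/2})^4},\tag{8}$$

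and, with the convention $0\cdot\infty=0$,

$$D_j(\Phi)=\inf\{\langle\Phi F_j(\phi)\rangle:\ \phi\ge0\text{ even and measurable},\ \langle\phi\rangle\le R\},\qquad j=0,1.\tag{9}$$

If $\xi=F_0(\phi)$, then $F_j(\phi)=\xi\chi_j(\xi)$, where $\chi_0=1$ and $\chi_1(\xi)=(1+b)/(1-b)^3$ with $b=\sqrt{\xi/(1+\xi)}$. The function $\chi_1$ is continuous and increasing on $[0,\infty)$, and $\chi_1\ge1$.

In information theory, $D_0$ is known as the distortion-rate function for distortions uncorrelated with the source. The next lemma is the formula of Derpich, Østergaard and Goodwin [15], with a proof in the form needed later. For $\beta>0$ and $\sigma\ge0$, let

$$h_\beta(\sigma)=\min_{\phi\ge0}\,[\sigma F_0(\phi)+2\beta\phi].$$

**Lemma II.1.** *There is a unique $\beta>0$ such that*

$$\phi_\beta=\operatorname{arsinh}\sqrt{\Phi/(4\beta)}\quad\text{satisfies}\quad\langle\phi_\beta\rangle=R.\tag{10}$$

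*The function $\phi_\beta$ attains $D_0(\Phi)$, and*

$$D_0(\Phi)=\langle h_\beta(\Phi)\rangle-2\beta R=\beta\langle1-e^{-2\phi_\beta}\rangle=\tfrac12\big\langle\sqrt{\Phi^2+4\beta\Phi}-\Phi\big\rangle.\tag{11}$$

*Proof:* Since $u\Phi$ and $\log u$ are integrable, so is $\log^+\Phi$. Thus $\langle\phi_\beta\rangle$ is finite and decreases continuously and strictly from $\infty$ to $0$ as $\beta$ increases.

The minimum defining $h_\beta(\sigma)$ is attained where $4\beta\sinh^2\phi=\sigma$. At that point,

$$\sigma F_0(\phi)=\beta(1-e^{-2\phi})=\tfrac12\big(\sqrt{\sigma^2+4\beta\sigma}-\sigma\big).$$

Every $\phi$ in (9) satisfies $\langle\Phi F_0(\phi)\rangle\ge\langle h_\beta(\Phi)\rangle-2\beta R$, and $\phi_\beta$ gives equality. ∎

The proof also shows that $h_\beta$ is continuous and nondecreasing, with $h_\beta(0)=0$.

**Lemma II.2.** *For a drift with spectrum $\Phi$, let $\Sigma_N=(\mathbb E\,x^*(s)^Tx^*(t))_{0\le s,t<N}$. Then*

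$$\liminf_{N\to\infty}N^{-1}\operatorname{tr}h_\beta(\Sigma_N)\ge\langle h_\beta(\Phi)\rangle.$$

*Proof:* Let $T_N(\psi)$ be the Toeplitz matrix with symbol $\psi$. Szegő's theorem [10] states that $N^{-1}\operatorname{tr}h(T_N(\psi))\to\langle h(\psi)\rangle$ for bounded real $\psi$ and continuous $h$.

Put $\Phi_K=\min(\Phi,K)$, and let $\nabla$ be the $N\times N$ lower triangular matrix of $(1-q)^n$. Then

$$\nabla\Sigma_N\nabla^T=T_N(u\Phi)\succeq T_N(u\Phi_K).$$

The last matrix agrees with $\nabla T_N(\Phi_K)\nabla^T$ outside the first $n$ rows and columns. So $\Sigma_N$ dominates $T_N(\Phi_K)$ as a quadratic form on a subspace of codimension $n$. By the minimax principle, the $i$th largest eigenvalue of $\Sigma_N$ is at least the $(i+n)$th largest eigenvalue of $T_N(\Phi_K)$. The lower limit is therefore at least $\langle h_\beta(\Phi_K)\rangle$. Now let $K\to\infty$. ∎

**Definition 4.** A real polynomial $V$ is *admissible* if $V(0)>0$, it has no zeros in the open unit disk, and

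$$\phi_V=\tfrac12\log(1+|V|^{-2})\quad\text{satisfies}\quad\langle\phi_V\rangle=R.\tag{12}$$

By the Fejér–Riesz theorem, every positive even trigonometric polynomial equals $|A|^2$ for a real polynomial $A$ with $A(0)>0$ and no zeros in the closed unit disk. For admissible $V$, we choose $A$ in this way and define $B$ by

$$|A|^2=1+|V|^2,\qquad B=V/A.\tag{13}$$

Then $|B|=e^{-\phi_V}$ on the circle, so $|B|<1$ on the closed disk. Jensen's formula gives $B(0)=e^{-\langle\phi_V\rangle}=\rho$.

**Lemma II.3.** *Let $\Phi$ have order $n$ and let $j\in\{0,1\}$. The infimum of $\langle\Phi F_j(\phi_V)\rangle$ over admissible $V$ divisible by $(1-q)^n$ equals $D_j(\Phi)$.*

*Proof:* The infimum is at least $D_j(\Phi)$ by (12). Conversely, take $\phi$ in (9) with finite cost. Lower it slightly on a symmetric set of positive measure where it is bounded and bounded away from zero, and then add a much smaller positive constant. With an arbitrarily small increase in cost, we obtain $\langle\phi\rangle<R$ and $\inf\phi>0$. Thus $\xi=F_0(\phi)$ is bounded. In terms of $\xi$, the cost and the constraint are

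$$\langle\Phi\,\xi\chi_j(\xi)\rangle\qquad\text{and}\qquad\tfrac12\langle\log(1+1/\xi)\rangle<R.$$

For $K\ge1$, let $Q_K=\min(\xi/u,K)+1/K$. Then $uQ_K\to\xi$ almost everywhere, and $\min(\xi,u)\le uQ_K\le\xi+u$. By dominated convergence, replacing $\xi$ by $uQ_K$ changes both integrals arbitrarily little when $K$ is large.

Fix such a $K$. The Fejér means of $Q_K$ are even, lie in $[1/K,K+1]$, and converge almost everywhere. By dominated convergence again, we may replace $Q_K$ by one of them, which we factor as $|P|^2$. Then $V=(1-q)^nP$ has nearly the original cost, and $\langle\phi_V\rangle<R$. Multiplying $V$ by a suitable number in $(0,1)$ gives (12) and lowers the cost. ∎

## III. MAIN RESULTS

The first theorem gives the optimal tracking error for every spectrum and every condition number.

**Theorem 1.** *Let $\Delta$ be drawn from a $\mu$-ensemble, and let $x^*$ be the Gaussian drift with spectrum $\Phi$. With $\beta$ given by (10),*

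$$\operatorname{Lim}\ \inf_{\mathcal A}J_{N,p}=c\,D_0(\Phi)=\frac{\rho^{-2}-1}{4\pi}\int_{-\pi}^{\pi}\Big(\sqrt{\Phi^2+4\beta\Phi}-\Phi\Big)\,d\omega,\tag{14}$$

*where the infimum is over all first order algorithms.*

**Remark 1.** Suppose that $\Phi$ is bounded and bounded away from zero. As $\kappa\to1$, we have $\phi_\beta=\frac12\log(\Phi/\beta)+o(1)$, and (14) tends to the Kolmogorov–Szegő value $\exp\langle\log\Phi\rangle$. As $\kappa\to\infty$, we have $\phi_\beta\sim\sqrt{\Phi/(4\beta)}$, and (14) tends to $\langle\sqrt\Phi\rangle^2$.

The next theorem constructs algorithms that approach (14). They require neither a Gaussian nor an isotropic drift.

**Theorem 2.** *Let $V$ be admissible, let $A$ be as in (13), and consider the algorithm*

$$\gamma\,A(q)V(q)\,x=-\big(\rho A(q)-V(q)\big)\big(\rho^{-1}A(q)-V(q)\big)\,g.\tag{15}$$

*For a $\mu$-ensemble and each $N$, there are numbers $\varepsilon_p\to0$ such that every drift with finite second moments satisfies*

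$$\sum_{t<N}\mathbb E\|e(t)\|^2\le(1+\varepsilon_p)\,c\sum_{t<N}\mathbb E\|V(q)x^*(t)\|^2.\tag{16}$$

*If the drift has a spectrum $\Phi$ of order $n$ and $(1-q)^n$ divides $V$, then $\operatorname{Lim}J_{N,p}=c\langle\Phi|V|^2\rangle$. The infimum of this value over such $V$ is (14).*

Since $\rho A(0)=V(0)$, the recursion (15) uses only past gradients. When $V(1)=0$, it belongs to the class of algorithms studied in [1], with memory $k=2\deg V-1$.

We now remove the statistical assumptions on the drift. For $n\ge1$, let $\mathcal X_n$ be the set of deterministic sequences with $\|(1-q)^nx^*(t)\|\le1$ for all $t$. Let $\vartheta_n>0$ be the unique solution of

$$\tfrac12\big\langle\log\big(1+1/(\vartheta_nu)\big)\big\rangle=R.\tag{17}$$

**Theorem 3.** *For a $\mu$-ensemble,*

$$\operatorname{Lim}\ \inf_{\mathcal A}\ \sup_{x^*\in\mathcal X_n}J_{N,p}=c\,\vartheta_n.$$

*This value is attained by (15) with $V=\sqrt{\vartheta_n}\,(1-q)^n$. For $n=1$, the value is $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$, and the algorithm is the heavy ball method with Polyak's parameters.*

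The last theorem removes the statistical assumption on the Hessian and measures the error by the gradient. Let

$$M_{N,p}=\inf_{\mathcal A}\ \sup\ \frac1N\sum_{t<N}\mathbb E\|g(t)\|^2,$$

where the supremum is over all $\Delta$ with $mI\preceq\Delta\preceq LI$ and over the drifts indicated.

**Theorem 4.** *(a) For the drifts with spectrum $\Phi$,*

$$\gamma^2D_0(\Phi)\le\underline{\operatorname{Lim}}\,M_{N,p}\le\overline{\operatorname{Lim}}\,M_{N,p}\le\gamma^2D_1(\Phi).\tag{18}$$

*(b) For the drifts in $\mathcal X_n$, both limits of $M_{N,p}$ equal*

$$\big(1+O(1/n)\big)\left(\frac{4mL}{L-m}\right)^2\left(\frac{n}{\pi\log(1/\rho)}\right)^{2n}\tag{19}$$

*as $n\to\infty$, uniformly in $\kappa\ge2$. In both parts, algorithms of the form (15) suffice for the upper bounds.*

The proofs rest on two lemmas. For a strictly lower triangular $N\times N$ matrix $G$, define the sensitivity matrix

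$$S_G(\lambda)=(I+\lambda G)^{-1}.$$

Its entries are polynomials in $\lambda$ of degree less than $N$.

The first lemma shows that, in high dimension, each run of an arbitrary algorithm is no better than a run of a linear one. Reductions of this kind by rotational invariance are known for static problems; see in particular [16].

**Lemma III.1.** *Fix $N$, $W\in\mathbb R^{N\times N}$ and $\varepsilon>0$. Let $\Delta$ be drawn from an $\eta$-ensemble, and let $x^*(t)=\sum_iW_{ti}a_i$ with independent $a_i\sim\mathcal N(0,I/p)$. For any sequence of first order algorithms, the following holds with probability tending to one as $p\to\infty$. There is a strictly lower triangular $G$, depending on the outcome, such that*

$$\|\Delta^je(t)\|^2\ge(1-\varepsilon)\int\lambda^{2j}\sum_i[S_G(\lambda)W]_{ti}^2\,d\eta(\lambda),\qquad t<N,\quad j=0,1.\tag{20}$$

*Proof:* By invariance, we may write $\Delta=O^T\bar\Delta O$ and $a_i=O^T\bar a_i$. Here $(\bar\Delta,\bar a)$ has the law of $(\Delta,a)$, and $O$ is an independent Haar distributed orthogonal matrix. A bar over a vector denotes its image under $O$.

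Condition on $\bar\Delta$, $\bar a$ and the seed. At each step, the run computes $\bar x(t)=Ox(t)$, which determines $\bar g(t)$ and the function value, and then computes $g(t)=O^T\bar g(t)$. Thus the run is a sequence of multiplications by $O$ or $O^T$, each applied to a vector determined by earlier results. Given those results, $O$ is uniform among the orthogonal matrices consistent with them. This is the usual conditioning property of Haar measure; see [17].

Let $\mathcal V_t=\operatorname{span}\{\bar x(s),\bar g(s):s<t\}$. It follows that $\bar x(t)$ is the sum of an element of $\mathcal V_t$ and a multiple of a conditionally uniform unit vector in $\mathcal V_t^\perp$. Without changing the law of the run, we may generate this unit vector by projecting a fresh $z_t\sim\mathcal N(0,I/p)$ onto $\mathcal V_t^\perp$ and normalizing. The $z_t$ are independent of each other and of $(\bar\Delta,\bar a)$.

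We then have $\bar x(t)\in\mathcal V_t+\mathbb Rz_t$. By induction, there are real coefficients, depending on the outcome, with

$$\bar x(t)=-\sum_{s<t}G_{ts}\,\bar g(s)+\sum_{s\le t}H_{ts}\,z_s.$$

Substituting $\bar g(s)=\bar\Delta\bar e(s)$ and solving the triangular system gives

$$\bar e(t)=-\sum_i[S_GW]_{ti}(\bar\Delta)\,\bar a_i+\sum_i[S_GH]_{ti}(\bar\Delta)\,z_i.$$

Let $w_1,\dots,w_{2N}$ list the $\bar a_i$ and the $z_i$. Given $\bar\Delta$, the variable $w_i^T\bar\Delta^kw_l$ has mean $\delta_{il}\,p^{-1}\operatorname{tr}\bar\Delta^k$ and variance at most $2p^{-2}\operatorname{tr}\bar\Delta^{2k}$. So the Gram matrix of the vectors $\bar\Delta^kw_i$, $0\le k\le N$, converges in probability to a direct sum of moment matrices of $\eta$. This limit is positive definite. Hence, with probability tending to one,

$$\Big\|\sum_iP_i(\bar\Delta)w_i\Big\|^2\ge(1-\varepsilon)\sum_i\int P_i^2\,d\eta$$

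holds simultaneously for all real polynomials $P_i$ of degree at most $N$. Apply this to $\bar\Delta^j\bar e(t)$, and discard the terms on the right that contain $H$. ∎

The second lemma contains the conservation law.

**Lemma III.2.** *For every strictly lower triangular $G$, there is a real lower triangular matrix $B$, with all diagonal entries equal to $\rho$, such that*

$$B+B^{-1}=(\rho+\rho^{-1})I+\gamma G.\tag{21}$$

*For any such $B$, the matrix $X=\sum_{k\ge1}(B^k)^TB^k$ is positive definite and satisfies*

$$\int S_G^TS_G\,d\mu=cX,\qquad\int\lambda^2S_G^TS_G\,d\nu=\gamma^2X,\tag{22}$$

$$\det(I+X^{-1})=\rho^{-2N}.\tag{23}$$

*Consequently, for every $\Sigma\succeq0$ and $\beta>0$,*

$$\operatorname{tr}(\Sigma X)\ge\operatorname{tr}h_\beta(\Sigma)-2\beta RN.\tag{24}$$

*Proof:* The derivative of $b+1/b$ at $b=\rho$ is nonzero. So the equation $b+1/b=\rho+1/\rho+\gamma v$ has a real power series solution $b(v)$ with $b(0)=\rho$. Since $G$ is nilpotent, $B=b(G)$ is well defined and satisfies (21).

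Any such $B$ is invertible and has spectral radius $\rho<1$. Therefore the series for $X$ converges and $X\succ0$. By (5), (21) and (6),

$$\lambda S_G(\lambda)=\gamma\,(B+B^{-1}-2\cos\theta\,I)^{-1}=\gamma\sum_{k\ge0}U_k(\cos\theta)\,B^{k+1},$$

with uniform convergence in $\theta$. Orthonormality of the $U_k$ gives the second identity in (22), and (7) gives the first.

The definition of $X$ implies

$$X=B^T(I+X)B.$$

Since $\det B=\rho^N$, taking determinants proves (23).

Finally, work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. The function $\psi(\xi)=\log(1+1/\xi)$ is convex, so Jensen's inequality gives $\psi(X_{ii})\le[\psi(X)]_{ii}$. By (23), $\sum_i\psi(X_{ii})\le2RN$. Taking $\phi=\psi(X_{ii})/2$ in the definition of $h_\beta$ gives

$$\sigma_iX_{ii}+\beta\psi(X_{ii})\ge h_\beta(\sigma_i).$$

Summing over $i$ proves (24). ∎

Equation (21) is a matrix version of the conformal map used for the gain margin problem in [1], [3] and [4]. The new observation is that the averaged sensitivity is a Gramian of $B$, so that the determinant (23) is the same for every algorithm.

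*Proof of Theorem 2:* With $B=V/A$, the algorithm is $x=-G(q)g$, where

$$\gamma G=B+B^{-1}-\rho-\rho^{-1}$$

as a power series, and $G(0)=0$. The $N\times N$ lower triangular Toeplitz matrices $G_N$ and $B_N$ of these series satisfy (21). Let $X$ be the corresponding matrix in Lemma III.2, and put $S=S_{G_N}$. Then

$$e(t)=-\sum_sS_{ts}(\Delta)x^*(s).$$

By orthogonal invariance, $\mathbb E\,Q(\Delta)=\mathbb E[p^{-1}\operatorname{tr}Q(\Delta)]\,I$ for every polynomial $Q$. With $\Sigma_{st}=\mathbb E\,x^*(s)^Tx^*(t)$, it follows that

$$\sum_{t<N}\mathbb E\|e(t)\|^2=\operatorname{tr}(\Sigma Y_p),$$

where $Y_p$ does not depend on the drift and $Y_p\to\int S^TS\,d\mu=cX\succ0$. Thus, uniformly over drifts,

$$\sum_{t<N}\mathbb E\|e(t)\|^2=(1+o(1))\,c\sum_{k\ge1}\sum_{t<N}\mathbb E\|B(q)^kx^*(t)\|^2.\tag{25}$$

Now $B^kx^*=(B^{k-1}/A)\,Vx^*$. The filters $B^{k-1}/A$ are causal and stable, and (13) gives $\sum_{k\ge1}|B^{k-1}/A|^2=1$. Applying Parseval's identity to $Vx^*$, truncated at time $N$, proves (16).

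Suppose next that $V=(1-q)^nP$ and that the drift has spectrum $\Phi$. If a real filter $H$ is analytic on the closed disk, then $\mathbb E\|H(q)y(t)\|^2\to\langle u\Phi|H|^2\rangle$ as $t\to\infty$. Taking $H=P$ in (16) gives $\overline{\operatorname{Lim}}\,J_{N,p}\le c\langle\Phi|V|^2\rangle$. Taking $H=PB^{k-1}/A$ in (25) and using Fatou's lemma gives

$$\underline{\operatorname{Lim}}\,J_{N,p}\ge c\sum_{k\ge1}\langle\Phi|B|^{2k}\rangle=c\langle\Phi|V|^2\rangle.$$

The last claim follows from Lemmas II.1 and II.3, because $|V|^2=F_0(\phi_V)$. ∎

*Proof of Theorem 1:* Theorem 2 gives the upper bound. For the lower bound, let $d_N=N^{-1}\operatorname{tr}h_\beta(\Sigma_N)-2\beta R$. Lemmas II.1 and II.2 show that $\liminf_Nd_N\ge D_0(\Phi)$.

Apply Lemma III.1 with $W=\Sigma_N^{1/2}$, $\eta=\mu$ and $j=0$, and sum over $t$. By (22) and (24), for any sequence of algorithms,

$$\frac1N\sum_{t<N}\|e(t)\|^2\ge(1-\varepsilon)\frac cN\operatorname{tr}(\Sigma_NX)\ge(1-\varepsilon)\,c\,d_N\tag{26}$$

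with probability tending to one. Take expectations, and let $p\to\infty$, $\varepsilon\to0$ and $N\to\infty$ in this order. ∎

*Proof of Theorem 3:* By (17), $V=\sqrt{\vartheta_n}(1-q)^n$ is admissible, so (16) gives the upper bound.

For the lower bound, consider the spectrum

$$\Phi=4\beta\sinh^2\phi_V=\frac{\beta}{\vartheta_nu\,(1+\vartheta_nu)},\tag{27}$$

with $\beta$ chosen so that $\langle u\Phi\rangle=1-\varepsilon$. Then $\phi_\beta=\phi_V$ satisfies (10), and Lemma II.1 gives

$$D_0(\Phi)=\langle\Phi|V|^2\rangle=(1-\varepsilon)\vartheta_n.$$

For the Gaussian drift with this spectrum, $\|y(t)\|^2\to1-\varepsilon$ in probability. With probability tending to one, this drift therefore agrees on $t<N$ with a member of $\mathcal X_n$, and (26) holds as well. A supremum over $\mathcal X_n$ is at least an average over $\mathcal X_n$. So the lower limit is at least $(1-\varepsilon)^2c\,\vartheta_n$, and we let $\varepsilon\to0$.

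For $n=1$, the polynomials

$$V=\frac{\rho(1-q)}{1-\rho^2},\qquad A=\frac{1-\rho^2q}{1-\rho^2}$$

satisfy (13) and $B(0)=\rho$. Hence $c\vartheta_1=1/(1-\rho^2)=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. The recursion (15) becomes

$$(1-q)(1-\rho^2q)\,x=-\frac4{(\sqrt L+\sqrt m)^2}\,q\,g,$$

which is Polyak's method. ∎

*Proof of Theorem 4:* For the lower bounds, take diagonal matrices with entries in $[m,L]$ whose empirical distributions converge to $\nu$, and conjugate them by Haar matrices. This gives a $\nu$-ensemble supported on the permitted Hessians. Lemma III.1 with $j=1$ and the second identity in (22) yield (26) with $g$ in place of $e$ and $\gamma^2$ in place of $c$. The two preceding proofs then give the lower bounds $\gamma^2D_0(\Phi)$ in (a) and $\gamma^2\vartheta_n$ in (b).

For the upper bounds, use (15) with an admissible $V=(1-q)^nP$. Along an eigenvector of $\Delta$ with eigenvalue $\lambda$, the transfer function from $y$ to $-g$ is

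$$\frac{\gamma\,P/A}{(1-e^{i\theta}B)(1-e^{-i\theta}B)}.$$

It is analytic on the closed disk. Since $|1-e^{\pm i\theta}B|\ge1-|B|$, its squared modulus on the circle is at most $\gamma^2F_1(\phi_V)/u$, which is a bounded function. Let $\hat y_N(\omega)=\sum_{t<N}y(t)e^{it\omega}$. For every Hessian and every trajectory, causality and Parseval's identity give

$$\sum_{t<N}\|g(t)\|^2\le\gamma^2\big\langle u^{-1}F_1(\phi_V)\,\|\hat y_N\|^2\big\rangle.\tag{28}$$

In case (a), $N^{-1}\mathbb E\|\hat y_N\|^2$ is a Fejér mean of $u\Phi$, so it converges to $u\Phi$ in $L^1$. Lemma II.3 now proves (18).

In case (b), define $\vartheta'_n$ by $\langle F_1^{-1}(\vartheta'_nu)\rangle=R$. Given $\tau>\vartheta'_n$, let $\xi$ solve $\xi\chi_1(\xi)=\tau u$. The function $\xi/u=\tau/\chi_1(\xi)$ is even, continuous and positive, so it can be approximated uniformly from below by functions $|P|^2$. A sufficiently close approximation gives

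$$\langle\phi_V\rangle<R,\qquad F_1(\phi_V)\le\tau u.$$

Scaling $V$ down makes it admissible and preserves the second inequality. By (28), $M_{N,p}\le\gamma^2\tau$, and hence $M_{N,p}\le\gamma^2\vartheta'_n$.

It remains to estimate $\vartheta_n$ and $\vartheta'_n$. We have $F_0^{-1}(x)=\frac12\log(1+1/x)$ and

$$F_0^{-1}(x)\le F_1^{-1}(x)=2\operatorname{arsinh}(x^{-1/4}/2)\le2\log(1+x^{-1/4}).$$

Consequently, for $j=0,1$,

$$0\le F_j^{-1}(x)-\tfrac12\log^+(1/x)\le2\min(x^{1/4},x^{-1/4}).\tag{29}$$

Write either constant as $a^{-2n}$, and substitute $v=2\sin(\omega/2)$. Its defining equation becomes

$$\pi R=\int_0^2F_j^{-1}\big((v/a)^{2n}\big)\frac{dv}{\sqrt{1-v^2/4}}.$$

By (29), $\pi R\ge n\min(a,2)$. Since $R<2$ for $\kappa\ge2$, we have $a\le2\pi/n$ for large $n$.

The logarithmic term in (29) contributes $na(1+O(a^2))$ to the integral. The remainder contributes $O(a/n)$ on $[0,1]$ and $O(a^{n/2})=O(a/n)$ on $[1,2]$. Therefore $\pi R=na(1+O(n^{-2}))$, and

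$$a^{-2n}=(1+O(1/n))\big(n/(\pi R)\big)^{2n}.\tag{30}$$

This proves (19). ∎

**Remark 2.** The two lemmas also extend the rate bound of [1] to all first order algorithms. Take a $\mu$-ensemble, $N\ge n$, and $x^*(t)=\sum_{i<n}\binom ti a_i$ with $a_i$ as in Lemma III.1. Let $\Lambda$ be diagonal, with its last $n$ entries equal to $1$ and the others equal to $\delta>0$. Since $\Lambda S_GW=S_{\Lambda G\Lambda^{-1}}\Lambda W$, we may apply (22) and (24) with $\Sigma=\Lambda WW^T\Lambda$ and let $\delta\to0$.

The limit of $\Sigma$ has $n$ nonzero eigenvalues with product $1$, because the matrix $\big(\binom ti\big)$ on $n$ consecutive times has determinant $1$. Also, $F_0(\phi)\ge e^{-2\phi}$ implies $h_\beta(\sigma)\ge\beta+\beta\log(\sigma/\beta)$. Choosing $\beta=\rho^{2N/n}$ shows that, with probability tending to one,

$$\frac1n\sum_{t=N-n}^{N-1}\|e(t)\|^2\ge(1-\varepsilon)\,c\,\rho^{2N/n}.$$

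## IV. ILLUSTRATIVE EXAMPLES

**Bounded differences.** Consider least squares with twice as many equations as unknowns, so that $\rho^2=1/2$ and $c=1$. For $n=2$, the polynomials $V=\sqrt{18}\,(1-q)^2$ and $A=6-8q+3q^2$ satisfy (13) and $B(0)=\rho$. By Theorem 3, the minimax mean square error under unit acceleration is exactly $18$. It is attained by

$$\tfrac32(1-q)^2(6-8q+3q^2)\,x=-q\,(4-3q)(3-2q)\,g.$$

The algorithm of [1] has the same memory and corresponds to $B=\rho(1-q)^n/(1-\rho^{2/n}q)^n$ in (21). Suppose that the $n$th difference of the drift is a constant unit vector. The final value theorem and (7) show that the steady-state mean square error of that algorithm is $c\,(2\sinh(R/n))^{-2n}$. In the present example this is about $67.9$. By (30), its ratio to the minimax value is asymptotic to $(\pi/2)^{2n}$ as $n\to\infty$.

**Random walk.** Let $\Phi=|1-e^{i\omega}|^{-2}$ and $s=1/(2\sqrt\beta)$, so that $\phi_\beta=\operatorname{arsinh}(s/v)$ with $v=|1-e^{i\omega}|$. As $\kappa\to\infty$, we have $s\to0$. Splitting the integrals at $v=s$ gives

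$$R=\langle\phi_\beta\rangle=\frac s\pi\big(\log(1/s)+O(1)\big),\qquad\langle\phi_\beta^2\rangle=O(s).$$

By (11), $D_0(\Phi)=(2R+O(s))/(4s^2)$. Since $c\sim2R$ and $R\sim2/\sqrt\kappa$, the optimal error is

$$c\,D_0(\Phi)\sim\frac{R^2}{s^2}\sim\frac{(\log\kappa)^2}{4\pi^2}.$$

By Theorem 2, Polyak's method has error $1/(1-\rho^2)\ge\sqrt\kappa/4$. Gradient descent with any step size $0<\alpha\le2/L$ has error

$$\int\frac{d\mu}{\alpha\lambda(2-\alpha\lambda)}\ge\frac L4\int\frac{d\mu}{\lambda}=\frac{\sqrt\kappa}4.$$

**Band-limited drift.** Let $\Phi=\pi/\Omega$ for $|\omega|\le\Omega<\pi$, and $\Phi=0$ elsewhere. This drift has unit power and is perfectly predictable from its own infinite past. With $b=\rho^{\pi/\Omega}$, Jensen's inequality in (9) gives

$$D_0(\Phi)=\frac{b^2}{1-b^2},\qquad D_1(\Phi)=\frac{b^2}{(1-b)^4}.$$

By Theorem 1, no first order algorithm tracks it with zero error. By Theorem 4(a), the minimax root mean square gradient over all Hessians is

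$$(1+O(b))\,\frac{4mL}{L-m}\,\rho^{\pi/\Omega}\qquad\text{as }b\to0.$$

## V. CONCLUSIONS

For Marchenko–Pastur Hessians, we have found the optimal tracking error over all first order algorithms, both for an arbitrary drift spectrum and for drifts with bounded differences of any order. Linear time-invariant algorithms built from one spectral factorization suffice, so nonlinearity, time variation and randomization bring no gain in the limit considered. For worst-case Hessians, the same conservation law gives the minimax gradient norm with its sharp leading constant at high order or narrow bandwidth. We have not determined the exact worst-case value at a fixed order, nor treated gradient noise or horizons comparable to the dimension.
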